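# Analysis of Pool Size and Stop Set Size for Stopping Active Learning based on Stabilizing Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The stabilizing predictions (SP) method stops active learning when successive models have high Kappa agreement on a stop set. Its known performance guarantee holds on the stop set, and has been carried over to unseen data on the grounds that the stop set is large and unbiased. However, the stop set is drawn from the pool that the learner queries. This paper determines, up to constant factors, how much data is needed for the guarantee to transfer. We treat hard-margin support vector machines with closest-to-hyperplane selection, margin $\gamma$, batch size $b$ and pool size $N$. There are three findings: (1) apart from a small relative error and the sampling error of the stop set, the worst-case gap between measured and true disagreement has order $\ln(2+\min\{b,\gamma^2N\})/(\gamma^2N)$; (2) this gap cannot be reduced by enlarging the stop set or detected by estimating the variance of Kappa; and (3) the stop set itself needs to grow only logarithmically with $1/\gamma$, which is also tight. In particular, with an arbitrarily large stop set, SP can measure a Kappa of 1 with an estimated variance of 0 while the F-measures of the two models on unseen data differ by more than 0.99.

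## 1 Introduction

*Active learning* (AL) lowers the cost of building a classifier by letting the learner choose which examples in an unlabeled pool are annotated (Lewis and Gale, 1994; Schohn and Cohn, 2000; Tong and Koller, 2001). The savings depend on ending annotation at a sensible point. The stabilizing predictions (SP) method of Bloodgood and Vijay-Shanker (2009) ends it once successive models agree closely on a fixed random *stop set*.

Bloodgood and Grothendieck (2013) gave a three-part explanation of why SP works. Kappa above $T$ limits the change in F-measure on the stop set to $4(1-T)/T$. The variance of the Kappa estimate is inversely proportional to the stop set size, and can be checked during the run. Finally, a large random stop set represents the population, so the limit should also hold on unseen examples.

The last two parts treat the models as independent of the stop set. In SP they are not. Bloodgood and Vijay-Shanker (2009) deliberately let the learner query stop set examples, having found that withholding them lowers F-measure. They left a principled choice of stop set size to future work.

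Later work has not settled the matter. Altschuler and Bloodgood (2019) estimate the change in F-measure from stop set predictions. Verma (2026) computes its exact worst case for two given sets of predictions. Ishibashi and Hino (2021) bound changes in error for Bayesian learners by comparing posteriors. The closest study is that of Kurlandski and Bloodgood (2022), who show experimentally that the *remaining* unlabeled pool is a biased stop set. They recommend a fixed random part of the pool together with the variance check. That is the protocol analyzed here.

General learning theory does not give a tight answer either. Sample compression (Littlestone and Warmuth, 1986; Hanneke and Kontorovich, 2021) applies, but it charges for every label, which can cost order $b/(\gamma^2N)$. The sharp margin bounds of Larsen and Schalburg (2025) and Hanneke and Kontorovich (2026) concern the error of one separator given an independent labeled sample. They do not control the disagreement of two intermediate models, both of which may pass close to many pool examples.

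The current paper proves matching upper and lower bounds on how well agreement transfers from the stop set to the population. The dependence on batch size turns out to be logarithmic. The lower bound needs no unusual learner. An ordinary support vector machine (SVM) with closest-to-hyperplane selection can find the kinds of examples that are missing from the pool, and then change its predictions only on those.

Section 2 describes the setting, Section 3 gives the analysis, and Section 4 concludes.

## 2 Stabilizing Predictions with a Stop Set inside the Pool

An example is a pair $(x,y)$, where $x$ is a vector of any finite dimension with $\|x\|\le1$, and $y\in\{+1,-1\}$. A *task* consists of a population distribution on examples and a fixed, possibly empty, set of labeled seed examples. It has *margin* $\gamma\in(0,1]$ if some $w^*$ with $\|w^*\|\le1/\gamma$ satisfies $y\,w^*\cdot x\ge1$ on the seeds and almost surely on the population.

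The pool consists of $N$ independent draws from the population. Let $w_t$ be the shortest vector with $y\,w_t\cdot x\ge1$ on all examples labeled after $t$ iterations, including the seeds. The model $M_t$ predicts $+1$ exactly when $w_t\cdot x>0$. Iteration $t\ge1$ labels the $b$ unlabeled pool examples with the smallest $|w_{t-1}\cdot x|$, or all that remain if there are fewer. Ties are broken by independent uniform tags attached to the examples. This is the homogeneous hard-margin form of the learner with which SP was introduced.

The stop set is a uniformly random set of $n$ pool examples. They remain in it if they are labeled. At iteration $t$, let $\pi_{ij}$, for $i,j\in\{+,-\}$, be the population probability that $M_{t-1}$ predicts $i$ and $M_t$ predicts $j$. Let $p_{ij}$ be the corresponding proportion of the stop set. With dots denoting marginals, the population Kappa (Cohen, 1960) is given by

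$$1-K_t=\frac{\pi_{+-}+\pi_{-+}}{\pi_{+\cdot}\pi_{\cdot-}+\pi_{-\cdot}\pi_{\cdot+}}.\tag{1}$$

The estimate $\hat K_t$ uses $p_{ij}$ in place of $\pi_{ij}$, and its denominator is written $1-p_e$. Kappa is taken to be 1 when there is no disagreement.

SP stops at the first iteration $\tau$ at which the last $W$ estimates all exceed $T$. The usual settings are $W=3$ and $T=0.99$. We allow any fixed $W\ge1$ and any $T\in[0.97,1)$. Constants, including those in asymptotic notation, may depend on $W$. For the analysis we imagine that AL continues past $\tau$, so that the sequence of models depends only on the pool.

We use one result of Bloodgood and Grothendieck (2013, Theorem 3.2 and the end of their Section 3.2). If two models have Kappa above $T'>0$ on a sample or on a population, then their F-measures there differ by at most $4(1-T')/T'$.

## 3 Analysis

Section 3.1 bounds the number of iterations. Section 3.2 bounds the difference between the stop set and the population in terms of

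$$\frac{\Gamma}{n}+\frac{\Lambda}{N},\qquad\text{where}\quad\Gamma=\ln\frac{2}{\gamma\delta},\quad\Lambda=\frac{\ln(2+\min\{b,\gamma^2N\})}{\gamma^2},$$

and $\delta\in(0,1)$ is the allowed failure probability. Sections 3.3 and 3.4 show that neither term can be improved.

### 3.1 Number of Iterations before Stopping

Let $k=\lceil4/\gamma^2\rceil$ and $t^*=W(k+1)$. The following Lemma uses the norm-growth argument familiar from SVM coresets (see Har-Peled et al., 2007).

**Lemma 3.1** *At most $k$ iterations change a prediction on the pool. Hence $\tau\le t^*$.*

**Proof** Let $\Delta=w_t-w_{t-1}$. The vector $w_t$ lies in the convex set whose shortest element is $w_{t-1}$. Thus $w_{t-1}\cdot\Delta\ge0$, and so $\|w_t\|^2\ge\|w_{t-1}\|^2+\|\Delta\|^2$.

Suppose the prediction on a pool example $x'$ changes. Then $x'$ was unlabeled before iteration $t$, and $|w_{t-1}\cdot x'|\le\|\Delta\|$. The first example $(x,y)$ of the batch is at least as close to the hyperplane, so

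$$1\le y\,w_t\cdot x\le|w_{t-1}\cdot x|+\|\Delta\|\le2\|\Delta\|.$$

The squared norm therefore grows by at least $1/4$, and it never exceeds $\gamma^{-2}$. This proves the first claim. Among the first $k+1$ blocks of $W$ iterations, one has $\hat K_t=1$ throughout. ∎

### 3.2 Relationship between Stop Set Agreement and Population Agreement

**Theorem 3.2** *For every $\theta\in(0,1)$ there is a constant $C$ with the following property. For every task with margin $\gamma$ and all $b$, $n\le N$ and $\delta$, with probability at least $1-\delta$,*

$$|\pi_{ij}-p_{ij}|\le\theta\,p_{ij}+C\Big(\frac{\Gamma}{n}+\frac{\Lambda}{N}\Big)\tag{2}$$

*for all $i,j$ at every iteration $t\le t^*$, and in particular at $t=\tau$.*

The proof uses a second, "ghost" sample (Vapnik and Chervonenkis, 1971). It views selection as sweeping out a region of the example space, as in Tukey (1947) and Sabato and Hess (2016). Step 4 covers large-margin separators by perceptron updates (Zhang, 2002) and indexes the cover by update times (Ben-David et al., 2009). The main observation is that the bias comes only from errors inside the swept region, where every pool example is fitted with a margin.

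**Proof** It suffices to prove (2) with $21\theta$ in place of $\theta$, for $\theta\le1/3$. Implied constants may depend on $\theta$. Write $u\simeq v$ if $|u-v|\le\theta(u+v)+O(\Gamma)$. In that case each of $u,v$ is at most $1+3\theta$ times the other, plus $O(\Gamma)$.

We will exclude five events, each of probability at most $\delta/5$. Union bounds over $t,i,j$ cost $O(\ln(2t^*/\delta))=O(\Gamma)$ in the exponent.

*Step 1: the ghost sample.* Draw $N$ further tagged examples, called ghosts. For given $t,i,j$, let $A$ and $A'$ be the numbers of pool examples and of ghosts in cell $(i,j)$.

Given the pool, $A'$ is binomial with mean $N\pi_{ij}$, and $np_{ij}$ is hypergeometric with mean $nA/N$. Chernoff bounds apply to both (Hoeffding, 1963). Outside a first event, for all $t,i,j$,

$$A'\simeq N\pi_{ij}\qquad\text{and}\qquad np_{ij}\simeq nA/N.\tag{3}$$

It remains to compare $A$ with $A'$.

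*Step 2: the sweep.* Condition on the set of all $2N$ tagged examples. The pool is then a uniformly random half of this set. We reveal membership in it one example at a time.

In iteration $t$, take the unrevealed examples in increasing order of $|w_{t-1}\cdot x|$, breaking ties by tag. Continue until $b$ pool examples have appeared or nothing is left. The pool examples that appear are exactly batch $t$. An example revealed during iterations $1,\dots,t$ is *swept by $t$*. The *$t$-order* lists these examples as they were revealed, followed by all others in order of tag.

Fix a $t$-order. Let $\xi_s$ be 1 if its $s$th example is in the pool, and 0 otherwise. The identity of that example is determined by $\xi_1,\dots,\xi_{s-1}$. Hence $(\xi_s)$ is a uniformly random arrangement of $N$ ones and $N$ zeros. The conditional probability $\mu_s$ that $\xi_s=1$, given the earlier entries, is the proportion of ones among the last $r=2N-s+1$ entries.

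Call step $s$ *balanced* if $|\mu_s-1/2|\le\theta/4$. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $2e^{-r\theta^2/8}$. Sum over $t$ and over $r>r_0$, for a suitable $r_0=O(\Gamma)$. Outside a second event, every $t$-order has at most $r_0$ unbalanced steps.

By the same inequality, the first $S$ entries contain at least $S/4$ ones except with probability $e^{-S/8}$. So, outside a third event, the number of examples swept by $t^*$ is at most

$$S=\min\{2N,\ 4bt^*+\lceil8\ln(5/\delta)\rceil\}.$$

*Step 3: corrected models.* Let $\tilde M_t$ give the true label to examples swept by $t$, and agree with $M_t$ elsewhere. Swept pool examples are training examples, so $\tilde M_t=M_t$ on the pool.

Consider the $s$th example $(x,y)$ of the $t$-order. The predictions of $(\tilde M_{t-1},\tilde M_t)$ on it are

$$(y,y),\qquad(M_{t-1}(x),y),\qquad\text{or}\qquad(M_{t-1}(x),M_t(x)),$$

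according as it is revealed before, during or after iteration $t$. In all three cases the pair is determined by $\xi_1,\dots,\xi_{s-1}$.

Let $I_s$ indicate that the pair is $(i,j)$ and that step $s$ is balanced. Hoeffding's lemma, applied step by step, gives

$$\mathbb E\exp\Big(\pm\theta\sum_sI_s(\xi_s-\mu_s)-\frac{\theta^2}{8}\sum_sI_s\Big)\le1.$$

By Markov's inequality, outside a fourth event, for all $t,i,j$,

$$\Big|\sum_sI_s(2\xi_s-1)\Big|\le\Big(\frac\theta4+\frac\theta2\Big)\sum_sI_s+O(\Gamma).$$

Let $\tilde A'$ be the number of ghosts in cell $(i,j)$ for the corrected models. Let $G_t$ be the number of ghosts swept by $t$ that $M_t$ misclassifies. Restoring the at most $r_0$ unbalanced steps gives the first relation below, and the second follows from the definition of $\tilde M_t$:

$$A\simeq\tilde A'\qquad\text{and}\qquad|A'-\tilde A'|\le G_{t-1}+G_t.\tag{4}$$

*Step 4: errors on swept ghosts.* Work in the $t^*$-order, and write $z_s=y_sx_s$ for its $s$th example. For each $U\subseteq\{1,\dots,S\}$ with $|U|\le k$, define a sequence starting from $v_0=0$ as follows. Call step $s$ *low* if $v_{s-1}\cdot z_s<1/2$. If $s\notin U$, put $v_s=v_{s-1}$. If $s\in U$, put $v_s=v_{s-1}\pm z_s/2$, with the plus sign exactly when $s$ is low. Say that $U$ *flags* $s$ if $s$ is low and $s\notin U$.

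For fixed $U$, whether $s$ is flagged and balanced is determined before $\xi_s$ is revealed. A balanced step reveals a ghost with conditional probability at most $3/4$. So the probability that the first $g$ flagged balanced steps exist and all reveal ghosts is at most $(3/4)^g$.

There are at most $(e(S+k)/k)^k$ sets $U$. Outside a fifth event, this happens for no $U$, with

$$g=O\big(k\ln(e+S/k)+\Gamma\big)=O(\Lambda+\Gamma).$$

The last equality uses $S/k\le\min\{\gamma^2N/2,\,8Wb\}+O(\Gamma/k)$.

Now fix $t\le t^*$. The examples swept by $t$ form a prefix of the order. Build $U$ along this prefix, including $s$ in either of two cases:

- $s$ is low and $w_t\cdot z_s\ge1$;
- $s$ is not low and $w_t\cdot z_s\le0$.

In both cases $\pm(w_t-v_{s-1})\cdot z_s\ge1/2$, with the sign of the update. Hence

$$\|w_t-v_s\|^2\le\|w_t-v_{s-1}\|^2-\tfrac12+\tfrac14,$$

and $|U|\le4\|w_t\|^2\le k$.

Every flagged step of the prefix has $w_t\cdot z_s<1$. Its example is therefore not a training example of $M_t$, and must be a ghost. It follows that the prefix has at most $g+r_0$ flagged steps. Every step of the prefix on which $M_t$ errs is flagged or belongs to $U$. Thus

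$$G_t\le g+r_0+k=O(\Lambda+\Gamma).\tag{5}$$

Combine (3), (4) and (5), using $n\le N$. Each of $\pi_{ij},p_{ij}$ is at most $(1+3\theta)^3\le1+21\theta$ times the other, plus $O(\Gamma/n+\Lambda/N)$. ∎

Kappa divides disagreement by $1-p_e$, so any guarantee for it must depend on class balance. Fix $q\in(0,1/2]$, which will be the rate of positives in our constructions, and put

$$\varepsilon=q(1-T).$$

We say that SP makes a *false stop* if $1-p_e\ge q/2$ at iteration $\tau$ and yet $1-K_\tau\ge2(1-T)$.

**Theorem 3.3** *There is a constant $c_0>0$ such that, if $\Gamma/n+\Lambda/N\le c_0\varepsilon$, a false stop has probability at most $\delta$. If $1-p_e\ge q/2$ and the stop is not false, the population F-measures of $M_{\tau-1}$ and $M_\tau$ differ by at most $8(1-T)/(2T-1)$.*

**Proof** Apply Theorem 3.2 with $\theta=1/10$, and take $c_0=1/(100C)$. Suppose that (2) holds and that $1-p_e\ge q/2$ at iteration $\tau$. Put $\varepsilon'=(1-T)(1-p_e)$. The additive term in (2) is at most $\varepsilon'/50$.

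Since $\hat K_\tau>T$, we have $p_{+-}+p_{-+}<\varepsilon'$. The numerator in (1) is therefore at most $1.14\varepsilon'$. Each population marginal is at least $0.9$ times the stop set marginal, minus $\varepsilon'/25$. The denominator is therefore at least $0.81(1-p_e)-0.16\varepsilon'\ge0.8(1-p_e)$.

Thus $1-K_\tau<2(1-T)$. The second claim is the result quoted in Section 2, with $T'=2T-1$. ∎

For a fixed task, Theorem 3.2 confirms the limiting claim of Bloodgood and Grothendieck (2013), despite the dependence between the models and the stop set. It also contains a term $\Lambda/N$ that has no counterpart in the variance analysis. We show next that this term is necessary.

### 3.3 Lower Bound on Pool Size

**Theorem 3.4** *There is a constant $c>0$ with the following property. Suppose*

$$\gamma\le c,\qquad b\le cN,\qquad\gamma^2N\ge1,\qquad\max\{b,\gamma^2N\}\ge\ln N.\tag{6}$$

*For every $q\in(0,1/2]$ there is a task with margin $\gamma$, two seeds and positive rate $q$ such that, with probability at least $0.99$ over the pool, the following statements hold for every $T$ and every stop set in the pool that contains a positive example.*

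1. *When SP stops, its last $W$ estimates equal 1. Both $M_{\tau-1}$ and $M_\tau$ are correct on the whole pool.*
2. *$M_\tau$ is correct on the whole population. $M_{\tau-1}$ has no false negatives, and has false positives of total probability $\rho\ge c\Lambda/N$.*

*Consequently, on the population,*

$$|\Delta F|=\frac{\rho}{2q+\rho}\qquad\text{and}\qquad1-K_\tau\ge\frac{\rho}{2q+\rho}.\tag{7}$$

The logarithm comes from the coupon collector effect, which also underlies lower bounds for adversarially chosen consistent classifiers (e.g., Auer and Ortner, 2007). Here the classifier cannot be chosen, so the SVM has to find the missing coupons itself.

It does so in stages. In each stage it first labels the *targets* that occur in the pool. This leaves the *probes* of the absent targets closest to the hyperplane, and labeling those probes makes the absent targets misclassified. A *clock* example changes sign at every iteration and keeps SP running. At the end, a *relay* seed corrects all the absent targets in one iteration.

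**Proof** We describe each example by its signed vector $z=yx$, called its *type*. Training and selection depend only on these vectors. A model $w$ is correct on $z$ if the score $w\cdot z$ is positive, and wrong if it is negative. A type is *labeled* if some copy of it is. We allow norms up to 2 and halve all examples at the end, which changes no SVM score.

We use the standard optimality condition. A vector $w$ is the SVM solution if all labeled types have score at least 1, and $w$ is a nonnegative combination of labeled types with score exactly 1.

*Step 1: parameters.* Let $c_1=1/(16(45+W))$ and $b'=\max\{b,\ln N\}$. Put

$$m=\lfloor c_1/\gamma^2\rfloor,\qquad R=\min\{m,\lfloor c_1N/b'\rfloor\},\qquad\ell=\min\{b,\lfloor m/R\rfloor\},$$

$$H=\max\{1,\lfloor\sqrt{b/(16\ell)}\rfloor\},\qquad J=\ell H,\qquad\lambda=\ln H+\tfrac1{16}.$$

Taking $c$ small makes $R$ and $N$ exceed any given constant. We have $R\ell\le m$. We also have $J\lambda\le b/16$, from $\ell\le b$ when $H=1$ and from $\lambda\le H$ otherwise.

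If $\ell=\lfloor m/R\rfloor$, then $R\ell\ge m/2$. Otherwise $\ell=b$ and $R<m$, so $R\ell=\Omega(Nb/b')$. By (6), $R\ell=\Omega(\gamma^{-2})$ in both cases. Also by (6),

$$b/\ell\ge bR/m=\Omega(\min\{b,\gamma^2Nb/b'\})=\Omega(\min\{b,\gamma^2N\}).$$

Since $\lambda=\Omega(\ln(2+b/\ell))$, it follows that

$$R\ell\lambda=\Omega(\Lambda).\tag{8}$$

*Step 2: the task.* Take mutually orthonormal vectors $e_0,e_*,d_1,\dots,d_W$ and, for each stage $i=1,\dots,R$, further orthonormal vectors $g_i,s_i,e'_i,e_{i0},\dots,e_{iJ}$. Table 1 lists the types. The definition of the clock uses

$$\zeta=\frac1{10\ell},\qquad h_0=a,\qquad h_{2i-1}=\frac{g_i}4,\qquad h_{2i}=\frac{s_i}{3\sqrt\ell}.$$

| Type | Signed vector | Label | Probability |
|---|---|---|---|
| anchor (seed) | $a=e_0/(4\sqrt R)$ | − | remainder |
| relay (seed) | $r=a-d_W+\frac1{4R}\sum_ig_i$ | + | 0 |
| rare targets, $1\le j\le J$ | $u_{ij}=g_i+e_{ij}$ | − | $\lambda/N$ each |
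| common targets | $u_{i0}=g_i+e_{i0}/\sqrt\ell$ | − | $16b'/N$ each |
| rare probes, $1\le j\le J$ | $v_{ij}=(s_i/\sqrt\ell-e_{ij})/3$ | − | $1/(16N)$ each |
| common probes | $v_{i0}=(s_i+e'_i)/(3\sqrt\ell)$ | − | $16b'/N$ each |
| closers | $d_1,\dots,d_W$ | − | $16b'/N$ each |
| clock | $o=e_*+\sum_{t=0}^{2R}(-1)^t\zeta^{2R+1-t}h_t$ | + | $q$ |

Table 1: The types before perturbation.

The targets, probes and closers have total probability at most $49c_1<1/4$, so the remainder is positive. By a Chernoff bound, a type of probability $16b'/N$ has fewer than $b$ copies in the pool with probability at most $N^{-2}$. Except with probability $1/N$, every such type therefore has at least $b$ copies. We assume this when describing the run.

A small perturbation controls the order of selection. Form a list with the block

$$u_{i1},\dots,u_{iJ},\,u_{i0},\,v_{i1},\dots,v_{iJ},\,v_{i0}$$

for $i=1,\dots,R$ in turn, followed by $d_1,\dots,d_W$. Let $\eta_z$ be $\eta$ times the position of $z$ in this list. In the actual task, each listed $z$ is replaced by

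$$\tilde z=z+\eta_z(a-z)+\begin{cases}\nu(a-u_{i0})&\text{if }z=v_{ij}\text{ with }j\ge1,\\0&\text{otherwise.}\end{cases}\tag{9}$$

We choose $\nu\in(0,1/3)$ sufficiently small, and then $\eta>0$ sufficiently small. There are finitely many possible sets of labeled types, so one choice serves for every run.

To check the margin, consider

$$w^\circ=4\sqrt R\,e_0+2e_*+\sum_jd_j+\sum_i(4g_i+3\sqrt\ell\,s_i).$$

It gives every type in Table 1 a score of at least 1, and $\|w^\circ\|^2\le(45+W)m$. After the perturbation, all scores are at least $1/2$ and all norms are at most 2. After halving, $4w^\circ$ therefore witnesses margin $\gamma$.

*Step 3: the SVM solution.* Give index $j$ weight $\omega_j=1$ for $j\ge1$, and let $\omega_0=\ell$. Let $\phi_i$ and $\psi_i$ be the total weights of the labeled target types and labeled probe types of stage $i$. Define

$$P_i=\frac1{\phi_i+1}\sum_{j:\,u_{ij}\text{ labeled}}\omega_ju_{ij},\qquad Q_i=\frac{9\ell}{\psi_i+\ell}\sum_{j:\,v_{ij}\text{ labeled}}\omega_jv_{ij}.$$

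Call the labeled set *regular* if it meets two conditions:

- $o$ and $d_W$ are unlabeled;
- a rare probe $v_{ij}$ is labeled only if $u_{i0}$ is labeled and $u_{ij}$ is not.

We claim that the SVM solution for a regular labeled set is

$$w=16R\,a+\sum_i(P_i+Q_i)+\sum_{d_j\text{ labeled}}d_j.\tag{10}$$

Different stages are orthogonal. Within a stage, writing $[\cdot]$ for an indicator,

$$u_{ij}\cdot u_{ij'}=1+\frac{[j=j']}{\omega_j},\qquad v_{ij}\cdot v_{ij'}=\frac1{9\ell}+\frac{[j=j']}{9\omega_j},\qquad u_{ij}\cdot v_{ij'}=-\frac{[j=j'\ge1]}3.$$

Thus (10) gives score 1 to $a$ and to every labeled target, probe and closer. It gives score at least 1 to $r$. For unlabeled types it gives

$$w\cdot u_{ij}=\frac{\phi_i}{\phi_i+1}-\frac{3\ell\,[j\ge1,\ v_{ij}\text{ labeled}]}{\psi_i+\ell},\tag{11}$$

$$w\cdot v_{ij}=\frac{\psi_i}{\psi_i+\ell}-\frac{[j\ge1,\ u_{ij}\text{ labeled}]}{3(\phi_i+1)}.\tag{12}$$

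By (9) and regularity, $w\cdot\tilde z=1$ for every labeled listed type. Solving (9) for $z$ expresses each such $z$ as a nonnegative combination of labeled perturbed types, minus a multiple of $a$ that tends to 0 with $\nu$ and $\eta$. The coefficient $16R$ in (10) absorbs these multiples. The optimality condition therefore holds for the actual examples, which proves the claim.

Define the *main score* of a type to be its score with the term in $\eta_z$ omitted. This is $w\cdot z$, except that a rare probe of stage $i$ gains $\nu/(\phi_i+1)$ while $u_{i0}$ is unlabeled.

For small $\eta$, a nonzero main score has the sign of the actual score. In Step 4, a pool example will have main score zero only when it is of a listed type with $w\cdot z=0$. Its actual score is then $\eta_z>0$. Such examples are classified correctly, and are selected before all others, in list order.

*Step 4: the first $2R+W-1$ iterations.* We show by induction that the labeled set stays regular, that iteration $2i-1$ labels only targets of stage $i$, and that iteration $2i$ labels only probes of stage $i$.

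First consider the clock. If this schedule has been followed through iteration $t\le2R$, then $w_t\cdot h_s\in[1/(8\ell),1]$ for $s\le t$, and $w_t\cdot h_s=0$ for $s>t$. Since $\zeta/(1-\zeta)<1/(8\ell)$, the term $s=t$ outweighs all earlier terms. The clock thus has a nonzero score of sign $(-1)^t$, and is not selected.

Before stage $i$ begins, its targets and its common probe have main score 0, and its rare probes have main score $\nu$. Pool examples from completed stages have positive main score, as we verify below. There are at least $b$ copies of $u_{i0}$, so iteration $2i-1$ selects only targets of stage $i$. If it selects a copy of $u_{i0}$, it selects every rare target of that stage in the pool.

Now $\phi_i\ge1$ and $\psi_i=0$. The targets of stage $i$ have main score at least $1/2$. Its common probe has main score 0, and a rare probe $v_{ij}$ has main score

$$\frac{\nu\,[u_{i0}\text{ unlabeled}]-\frac13[u_{ij}\text{ labeled}]}{\phi_i+1}.$$

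This vanishes exactly when $u_{i0}$ is labeled and $u_{ij}$ is not. Iteration $2i$ selects copies of these rare probes, followed if necessary by copies of $v_{i0}$. Regularity is preserved.

After that iteration, every pool example of stage $i$ has positive main score. There are two cases.

- Suppose $u_{i0}$ is unlabeled. Then $v_{i0}$ is the only labeled probe, and $\psi_i=\ell$. By (11) and (12), targets score at least $1/2$ and probes at least $1/2-1/6$.
- Suppose $u_{i0}$ is labeled. Then every target type in the pool is labeled, $\phi_i\ge\ell$ and $\psi_i\ge1$. By (12), probes score at least $\frac1{\ell+1}-\frac1{3(\ell+1)}$.

This completes the induction. It also shows that $M_0,M_2,\dots,M_{2R}$ are correct on the whole pool. Iterations $2R+1,\dots,2R+W-1$ then label $d_1,\dots,d_{W-1}$ and change no prediction.

*Step 5: the last iteration.* Iteration $2R+W$ labels $d_W$. For the resulting labeled types, taken without perturbation, the SVM solution is

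$$w^\dagger=16R\,(r+d_W)+\sum_jd_j+\sum_iQ_i=16R\,a+\sum_jd_j+\sum_i(4g_i+Q_i).$$

Indeed, $w^\dagger$ gives score 1 to $a$, $r$, the closers and the labeled probes. It gives every target a score of at least $4-3\ell/(\psi_i+\ell)>1$. The optimality condition follows.

Unlabeled probes score $\psi_i/(\psi_i+\ell)>0$. The clock has a positive score, since every $w^\dagger\cdot h_s$ still lies in $[1/(8\ell),1]$. So every type has a strictly positive score.

The SVM solution is $z_0/\|z_0\|^2$, where $z_0$ is the point of the convex hull of the labeled types nearest the origin. It is therefore continuous in those vectors. For small $\nu$ and $\eta$, the model $M_{2R+W}$ is thus correct on the whole population.

We can now locate the stop. For $1\le t\le2R$, one of $M_{t-1},M_t$ predicts $+1$ on exactly the clock examples of the pool, and the other predicts $-1$ on those examples. The stop set contains a clock example, so the models differ on it, and $p_{++}=0$. Hence

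$$\hat K_t=\frac{2(p_{++}p_{--}-p_{+-}p_{-+})}{1-p_e}\le0.$$

The next $W$ estimates equal 1. Thus $\tau=2R+W$, and statement 1 holds. The model $M_{\tau-1}$ is correct on the clock, so it has no false negatives.

*Step 6: the false positives.* In stage $i$, call an index $j\ge1$ *hidden* if the pool contains a copy of $v_{ij}$ but none of $u_{ij}$. Call the stage *clean* if the pool contains fewer than $b$ copies in total of its rare targets, and at most $\ell$ copies in total of its probes with hidden indices.

In a clean stage, $u_{i0}$ is labeled. The labeled rare probes are then exactly those with hidden indices, because $\ell\le b$. Hence $\psi_i\le2\ell$, and by (11) every target with a hidden index has a negative score under $M_{\tau-1}$.

Let $X_i$ be the number of hidden indices if stage $i$ is clean, and 0 otherwise. Then $0\le X_i\le\ell$ and

$$\rho\ge\frac\lambda N\sum_iX_i.$$

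Suppose first that the counts of the rare types are independent Poisson variables with the same means. For a given $j$, the probability of no copy of $u_{ij}$ and exactly one copy of $v_{ij}$ is $e^{-1/8}/(16H)$. Condition on this event.

The expected number of copies of rare targets of the stage is at most $J\lambda\le b/16$. The expected number of copies of its other probes with hidden indices is at most $Je^{-\lambda}/16\le\ell/16$. By Markov's inequality, the stage is clean with conditional probability at least $7/8$. Therefore

$$\mathbb EX_i\ge J\cdot\frac{e^{-1/8}}{16H}\cdot\frac78\ge\frac\ell{25}.$$

The stages are independent, so Hoeffding's inequality gives $\Pr(\sum_iX_i<R\ell/50)\le e^{-R/1250}$.

To return to the actual pool, let $\mu\le1/4$ be the total probability of the rare types. For a vector of rare counts with sum $s$, the ratio of its actual probability to its Poisson probability is

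$$\frac{\Pr(\mathrm{Poisson}(N(1-\mu))=N-s)}{\Pr(\mathrm{Poisson}(N)=N)}.$$

By Stirling's formula this is bounded by an absolute constant.

The total failure probability is therefore $O(e^{-R/1250})+1/N$, which is at most $0.01$ for small $c$. Outside the failure event, (8) gives $\rho\ge R\ell\lambda/(50N)=\Omega(\Lambda/N)$. This proves statement 2.

Finally, the two F-measures are $2q/(2q+\rho)$ and 1. In (1), the numerator is $\rho$ and the denominator is at most $2q+\rho$. This proves (7). ∎

In particular, suppose that (6) holds, that $\Lambda/N\ge8\varepsilon/c$, and that $nq\ge50$. By Chebyshev's inequality, the proportion of positives in the stop set lies in $[q/2,3q/2]$ with probability at least $0.92$. Since one of the two models is correct on the stop set, this gives $1-p_e\ge q/2$. Also, $\rho\ge8\varepsilon$ and (7) give $1-K_\tau\ge2(1-T)$. A false stop therefore has probability at least $0.9$. The condition on $\Lambda/N$ in Theorem 3.3 is thus optimal up to its constant.

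The usual safeguards do not help in this example. The stop set may be the whole pool, or only the examples that are never labeled. The variance estimate of Bloodgood and Grothendieck (2013, Equation 5) equals 0 whenever $\hat K=1$ and $p_e<1$, so the variance check is passed. Even the true labels of the entire pool would show two perfect models.

The discrepancy can be nearly total. Take $b=\lfloor cN\rfloor$, $\gamma^2=1/N$ and $q=c/200$, so that $\rho\ge c$. For every large $n=N$ we obtain a task on which, with high probability, the measured Kappa is 1, the population Kappa is below $0.01$, and $|\Delta F|>0.99$.

The logarithmic factor is caused by selection. An SVM trained on the whole pool has error $O((\gamma^{-2}+\ln(1/\delta))/N)$, with no such factor (Hanneke and Kontorovich, 2026).

### 3.4 Lower Bound on Stop Set Size

A large pool removes the bias. SP may still test its stop set on the order of $\gamma^{-2}$ times, however, and one unlucky window is enough to end the run.

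**Theorem 3.5** *Suppose $m=\lfloor1/(20W\gamma^2)\rfloor\ge1$. For all $q$ and $T$ there is a task with margin $\gamma$ and positive rate $q$ such that, for every $b$, every $n\ge50/q$ and all sufficiently large $N$, a false stop has probability at least $\frac12\min\{1,\,me^{-64\varepsilon n}\}$.*

**Proof** We again use signed vectors. Let $a,e_+,e_*,d_1,\dots,d_{2Wm}$ be orthonormal. The seeds are $a$ and $e_+$. The type $e_+$ is the only positive one, and has probability $q$. The types $\tilde d_t=d_t+\eta t(a-d_t)$ share probability $1/4$ equally.

With probability $1/4$, an example has type

$$z_\sigma=e_*+\zeta\Big(a+2\sum_t(-1)^t\sigma_{\lceil t/(2W)\rceil}d_t\Big),\qquad\zeta=\frac1{5Wm},$$

where $\sigma_1,\dots,\sigma_m$ are independent bits, each equal to 1 with probability $32\varepsilon\le1/2$. The remaining probability goes to $a$.

All norms are at most 2. The sum of all the basis vectors gives every type a score of at least 1, and has squared norm at most $5Wm$. After halving, the task therefore has margin $\gamma$.

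As $N\to\infty$, the pool contains $b$ copies of every $\tilde d_t$ with probability tending to 1. In that case, for small $\eta$, induction and the optimality condition show that iteration $t\le2Wm$ labels $\tilde d_t$, and that

$$w_t=a+e_++\sum_{s\le t}d_s,\qquad w_t\cdot z_\sigma=\zeta\big(1-2\,[t\text{ odd}]\,\sigma_{\lceil t/(2W)\rceil}\big).$$

Here the $z_\sigma$ are never selected, because their scores are $\pm\zeta$ while the next $\tilde d_t$ has score $\eta t$.

At each of these iterations, one of the two models is perfect and the other has false positives of probability $\rho=8\varepsilon$. As in (7), $1-K_t\ge2(1-T)$.

Suppose that for some $i$ no example $z_\sigma$ in the stop set has $\sigma_i=1$. Then $\hat K_t=1$ throughout the $i$th block of $2W$ iterations, so $\tau\le2Wm$.

Condition on which stop set examples are positive and which have the form $z_\sigma$. The $m$ events just described are then independent, and each has probability at least $(1-32\varepsilon)^n\ge e^{-64\varepsilon n}$. At least one occurs with probability at least $(1-1/e)\min\{1,me^{-64\varepsilon n}\}$.

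As in Section 3.3, the number of positives ensures $1-p_e\ge q/2$ with probability at least $0.92$. Since $0.92(1-1/e)>1/2$, the claim follows for large $N$. ∎

For $\delta<1/2$, holding the probability of a false stop to $\delta$ therefore requires $n\ge\ln(m/(2\delta))/(64\varepsilon)$. For small $\gamma$ this is $\Omega(\Gamma/\varepsilon)$, which matches Theorem 3.3.

Table 2 collects the results, with the condition on $\Lambda/N$ solved for $N$.

| Resource | Required order | Sufficiency | Necessity |
|---|---|---|---|
| stop set size $n$ | $\dfrac{\ln(2/(\gamma\delta))}{\varepsilon}$ | Theorem 3.3 | Theorem 3.5, for large pools |
| pool size $N$ | $\dfrac{\ln(2+\min\{b,1/\varepsilon\})}{\gamma^2\varepsilon}$ | Theorem 3.3 | Theorem 3.4, under (6) |

Table 2: Sizes that are together needed to prevent false stops, where $\varepsilon=q(1-T)$.

The second row is the price of letting the learner query the stop set. If the stop set is instead drawn independently of the pool, it is independent of the at most $N+1$ distinct pairs of consecutive models. A Chernoff bound and a union bound then give (2) with additive term $O(\ln(2N/\delta)/n)$, whatever the margin. When the pool is too small for Table 2, holding out $O(\ln(2N/\delta)/\varepsilon)$ examples restores the guarantee.

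## 4 Conclusions

The case for SP has rested in part on the expectation that agreement on a large stop set carries over to unseen data. This paper determined how far that expectation holds when the stop set lies in the pool. The analysis showed that: (1) SP stops within $O(\gamma^{-2})$ iterations; (2) querying can hide disagreement of order $\ln(2+\min\{b,\gamma^2N\})/(\gamma^2N)$, and no more; and (3) once the pool is large enough, the required stop set size is logarithmic in $1/\gamma$. The hidden disagreement is invisible to the variance check, so that check alone cannot certify a stop.

The results are worst-case statements with unoptimized constants, and they do not measure the bias on any particular corpus. The upper bound assumes separable data and a hard-margin SVM. The pool lower bound does not cover the corner in which both $b$ and $\gamma^2N$ are below $\ln N$. Extending the tight bounds to soft-margin learning with label noise is a natural next step.
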